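\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,stmaryrd}
\usepackage[round]{natbib}

\newcommand{\smid}{\mathbin{;}}
\newcommand{\first}{\operatorname{first}}
\newcommand{\last}{\operatorname{last}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Learning MSO-definable hypotheses on strings without factorization forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grohe, L\"oding, and Ritzert showed that, once a string has been indexed in
linear time, the parameters of a unary formula of monadic second-order logic
MSO can be fitted to a training set in time linear in the number of examples.
Their proof rests on Simon's factorization forest theorem. We give a short
proof that relies only on the translation of MSO into finite automata. The
index is built by repeatedly deleting longest paths from the graph of runs of
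an automaton, and the learner makes one pass over the examples. As in the
original proof, this pass takes the examples in ascending order. A
supplementary argument gives the same bounds for examples in any order.
\end{abstract}

\section{Introduction}

In the logical framework for learning of \citet{GT04}, the data form a
background structure $B$, and a hypothesis consists of a formula and some
elements of $B$, its \emph{parameters}. Here $B$ is a string and the formula
is an MSO formula $\varphi(x\smid\bar y)$ with $\bar y=(y_1,\dots,y_\ell)$. A
tuple $\bar v$ of $\ell$ positions classifies each position $u$ by
\[
\llbracket\varphi(x\smid\bar v)\rrbracket^B(u)=
\begin{cases}
1&\text{if }B\models\varphi(u\smid\bar v),\\
0&\text{otherwise.}
\end{cases}
\]
\emph{Parameter learning} is the task of finding, for fixed $\varphi$, a tuple
$\bar v$ that reproduces the labels of a training set $T$.

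\citet{GLR17} proved that local access to $B$ does not suffice to do this in
time sublinear in $|B|$. Their main theorem says that an index does suffice.
It is computed in time $O(|B|)$ before $T$ is known, and it lets the learner
find parameters in time $O(|T|)$. Their proof passes from an automaton to a
monoid and then to its power set monoid, for which Simon's theorem provides a
factorization tree of bounded height. The learner cuts this tree at the
examples, repairs the parts, and joins them by a second application of Simon's
theorem. It then searches the new tree for parameters, using a decomposition
property of idempotents.

\subsection{Our Results}

We give an elementary proof of this theorem (Theorem~\ref{thm:main}), without
monoids or factorization trees. The runs of an automaton on $B$ form a layered
graph of bounded width, and every example deletes some edges between two
adjacent layers. So the learner only needs a way to jump from one example to
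the next. To provide it, we cover the layers from left to right by longest
paths. Any path of the graph meets at most two of these, and the connections
through them can be recorded with four pointers per vertex. All other
connections lie in a graph of smaller width, to which induction applies. The
resulting learner never changes the index, and its constants are polynomial in
$\ell$ and the size of the automaton.

The original proof takes the examples in ascending order and does not account
for sorting them \citep[proof of Lemma~5.4]{GLR17}. Section~\ref{sec:index}
uses the same convention and replaces that proof in full.
Section~\ref{sec:unordered} goes further and shows that the convention can be
dropped without changing the bounds (Theorem~\ref{thm:unordered}).

\subsection{Related Work}

\citet{GR19} extend learning with an index to trees, with learning time
$O(|T|\log|B|)$, and \citet{BGR25} study MSO learning on graphs of bounded
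clique-width.

Factorization forests \citep{Simon90} are the usual tool for answering queries
about infixes in constant time \citep{Boj09}, and they remain in use for MSO
queries on strings \citep{Lohrey26}. \citet{BP10} use them to obtain constants
polynomial in the size of a nondeterministic automaton. For deterministic
automata there is also a direct method that splits the runs into disjoint
paths \citep{BP11}. An infix query tells us whether a run exists; a learner
also has to find out where the run places the parameters.

Several of our ingredients are borrowed. The product of a string and an
automaton, with variables marked on the edges, is standard in query
enumeration \citep[see][]{ABMN19}. Recording the first vertex that can be
reached on a distinguished path is a technique of \citet{Jag90} and
\citet{Thorup04}. Closest to our induction is an observation of
\citet[Section~3.1]{AFGN18}: in a connected undirected graph, deleting a path
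from the first to the last bag of a path decomposition lowers the width. A
directed graph need not have such a path, and we use a sequence of longest
paths instead. We are not aware of an earlier use of this construction for
indexing. Finally, the cutting rule of Section~\ref{sec:unordered} adapts one
step from the proofs of Simon's theorem, the factorization into shortest
factors of a given $\mathcal J$-class \citep[see][]{Kuf08,Boj09}.

\section{Preliminaries}

A string $B=a_1\cdots a_n$ over a finite alphabet $\Sigma$, with $n\ge1$, is
regarded as a structure on the positions $1,\dots,n$, with their order and a
unary predicate for each letter. A formula $\varphi(x\smid\bar y)$ with one
instance variable $x$ is called \emph{unary}. A \emph{training set} is a set
$T\subseteq\{1,\dots,n\}\times\{0,1\}$. A tuple $\bar v$ is \emph{consistent}
with $T$ if $\llbracket\varphi(x\smid\bar v)\rrbracket^B(u)=\lambda$ for all
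$(u,\lambda)\in T$.

Following \citet{GLR17}, we use the uniform cost model and treat $\varphi$ and
$\Sigma$ as fixed. The \emph{indexing phase} sees only $B$. The
\emph{learning phase} receives $T$ as a list and explores the index by
following pointers from the examples and from a header record. Positions are
stored with their numbers, so they can be compared in constant time. For empty
$T$, the bound $O(|T|)$ means constant time.

Let $\hat\Sigma=\Sigma\times\{0,1\}\times2^{\{y_1,\dots,y_\ell\}}$. For a set
$C$ of positions of $B$, the \emph{encoding} of $(B,C,\bar v)$ is the string
over $\hat\Sigma$ whose $i$th letter is $(a_i,c,\{y_j\mid v_j=i\})$, where
$c=1$ if and only if $i\in C$. The following is the only result that we use
without proof.

\begin{theorem}[B\"uchi, Elgot, Trakhtenbrot; see \citealp{Thomas97}]
\label{thm:bet}
For every MSO formula $\psi(X,\bar y)$ with a free set variable $X$, there is
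a finite automaton that accepts exactly the encodings of the triples
$(B,C,\bar v)$ with $B\models\psi(C,\bar v)$.
\end{theorem}

\section{Indexing}\label{sec:index}

In this section we prove the main theorem, with $T$ listed in ascending order
of positions.

\begin{theorem}[{\citealp[Theorem~5.1]{GLR17}}]\label{thm:main}
For every unary MSO formula $\varphi(x\smid\bar y)$ there is an algorithm that
indexes a string $B$ in time $O(|B|)$ and then, given a training set $T$,
finds a consistent tuple in time $O(|T|)$ or reports that there is none.
\end{theorem}

We first turn the task into a path problem. Apply Theorem~\ref{thm:bet} to
\[
\psi(X,\bar y)=\forall x\,\bigl(X(x)\leftrightarrow\varphi(x\smid\bar y)\bigr)
\]
and remove all states that occur on no accepting run. Call the resulting
automaton $\mathcal A$, its state set $Q$, and its initial state $q_0$. Let
$s=|Q|$.

A \emph{layered graph of width $s$} has layers $0,\dots,n$ of $s$ vertices
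each. Every edge leads from some layer $i-1$ to layer $i$, and we call $i$ its
\emph{position}. Parallel edges are allowed. An edge at position $i$ may carry
\emph{marks} of the form $(y,i)$, where $y$ is a parameter variable. The marks
of a path are those of its edges. Paths are directed and may have length~$0$.

The \emph{run graph} $G$ of $B$ has the layers $\{i\}\times Q$. For each
position $i$ and each transition from $p$ to $q$ on a letter $(a_i,c,Y)$, it
has an edge from $(i-1,p)$ to $(i,q)$ with \emph{label} $c$ and marks
$Y\times\{i\}$. The transitions along any path of $G$ are part of an accepting
run on some string, and that string contains each parameter variable once.
Hence every path has at most $\ell$ marks.

Let $G_T$ arise from $G$ by deleting, for each $(u,\lambda)\in T$, the edges
at position $u$ with label $1-\lambda$. A path is \emph{accepting} if it leads
from $(0,q_0)$ to an accepting state in layer $n$. By the choice of $\psi$,
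the marks of an accepting path of $G$ specify a tuple $\bar v$, its labels are
the values of $\llbracket\varphi(x\smid\bar v)\rrbracket^B$, and every tuple
occurs in this way. Therefore
\begin{equation}\label{eq:paths}
\text{the consistent tuples are those specified by the accepting paths of }G_T.
\end{equation}

The next lemma lets us pass over the stretch between two examples in one step.

\begin{lemma}\label{lem:paths}
Fix $s$ and $\ell$. A layered graph of width $s$ in which every path has at
most $\ell$ marks can be indexed in linear time so that the following query
takes constant time: given vertices $\alpha$ and $\beta$, return the marks of
some path from $\alpha$ to $\beta$, or report that there is no such path.
\end{lemma}

\begin{proof}
We use induction on $s$. For $s=0$ there is nothing to do.

Let $P_1$ be a longest path among those starting in layer $0$. If $P_k$ ends
in a layer $i<n$, let $P_{k+1}$ be a longest path among those starting in
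layer $i+1$. The layers visited by $P_k$ form \emph{block} $k$. To find $P_k$,
we compute layer by layer the vertices reachable from its starting layer until
none remain, and then trace one path back. This takes linear time in total.

Together, the paths $P_k$ contain exactly one vertex of each layer. Deleting
their vertices leaves a layered graph of width $s-1$, which we index by
induction. It remains to deal with the paths of the given graph that meet some
$P_k$.

\medskip\noindent
\textit{Claim:} No path visits three blocks.

\smallskip\noindent
\textit{Proof:} Such a path would visit consecutive blocks $k-1,k,k+1$. Its
part from the first layer of block $k$ onwards would be longer than $P_k$.
\hfill$\lrcorner$

\medskip
For each $k$ we store the marks of $P_k$, and the following vertices whenever
they exist:
\begin{itemize}
\item for each $\alpha$ in block $k-1$ or $k$, the earliest vertex
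$\first_k(\alpha)$ of $P_k$ that is reachable from $\alpha$, with the marks of
one path from $\alpha$ to it;
\item for each $\beta$ in block $k$ or $k+1$, the latest vertex
$\last_k(\beta)$ of $P_k$ from which $\beta$ is reachable, with the marks of
one path from it to $\beta$.
\end{itemize}
One backward sweep over blocks $k$ and $k-1$ computes $\first_k$. A vertex of
$P_k$ points to itself, with no marks. Any other vertex copies the earliest
entry among its successors and adds the marks of the connecting edge.
Symmetrically, a forward sweep computes $\last_k$. Each block is swept at most
four times, so the total time is linear.

Now consider a query with $\alpha$ in block $j$. For $k=j$ and $k=j+1$, we
test whether $\first_k(\alpha)$ and $\last_k(\beta)$ are both stored and the
former is no later than the latter. If so, there is a path
\[
\alpha\longrightarrow\first_k(\alpha)
\xrightarrow{\ \text{along }P_k\ }\last_k(\beta)\longrightarrow\beta .
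\]
The marks of its outer parts are stored. Those of its middle part are
selected, by their positions, from the at most $\ell$ marks of $P_k$.

Conversely, suppose that some path from $\alpha$ to $\beta$ meets some $P_k$.
By the claim, $\alpha$ lies in block $k-1$ or $k$, and $\beta$ lies in block
$k$ or $k+1$. The meeting point lies between $\first_k(\alpha)$ and
$\last_k(\beta)$, so one of our tests succeeds. Thus, if both tests fail, all
paths from $\alpha$ to $\beta$ lie in the graph of width $s-1$. We then pass
the query to that graph, or report that there is no path if $\alpha$ or
$\beta$ was deleted. Altogether a query makes at most $2s$ tests.
\end{proof}

As an example, take two disjoint paths $P'$ and $P$ through all layers, with a
marked edge from $P'$ to $P$ at every position carrying the letter $b$. If
$P_1=P$, then on $P'$ the map $\first_1$ is just a pointer to the next $b$.

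We can now describe the algorithm of Theorem~\ref{thm:main}.
\begin{itemize}
\item \emph{Indexing Phase:} Build the run graph $G$, which has size $O(n)$,
and index it by Lemma~\ref{lem:paths}. Each position points to its edges and
its two layers, and the header points to layers $0$ and $n$.
\item \emph{Learning Phase:} Let $u_1<\dots<u_t$ be the positions in $T$.
Visit the layers
\[
0,\ u_1-1,\ u_1,\ u_2-1,\ u_2,\ \dots,\ u_t-1,\ u_t,\ n .
\]
For each of them, list the vertices that are reachable from $(0,q_0)$ in
$G_T$, each with the marks of one path to it. The first list contains only
$(0,q_0)$, with no marks. To pass from $u_i-1$ to $u_i$, extend the listed
paths by the edges of $G_T$ at position $u_i$. In every other step $G_T$
agrees with $G$ between the two layers, so extend them using at most $s^2$
queries to the index. If the last list contains an accepting state, output the
tuple given by its marks. Otherwise report that there is no consistent tuple.
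\end{itemize}
Each of the $2t+1$ steps takes constant time, and the answer is correct
by~\eqref{eq:paths}. This proves Theorem~\ref{thm:main}.\qed

\paragraph{Model learning.}
Suppose that only $\ell$ and a bound on the quantifier rank of $\varphi$ are
given. Up to equivalence, this leaves finitely many formulas. Since the
learner detects failure, we can build an index for each of them and try them
in turn, within the same time bounds.

\section{Unordered Training Sets}\label{sec:unordered}

Sorting an unordered training set by comparisons would cost an extra factor of
$\log|T|$. This can be avoided, because examples only ever delete edges. The
learner below uses scratch fields in the records that it visits and clears
them afterwards.

\begin{theorem}\label{thm:unordered}
Theorem~\ref{thm:main} also holds if $T$ is listed in arbitrary order.
\end{theorem}

Let $G$ be a layered graph with layers $\{i\}\times Q$, where $s=|Q|$ is
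fixed, and let $H$ arise from $G$ by deleting edges. We describe $H$ by
flagging the deleted edges and by giving an unordered list $Z$ of layers that
contains $0$, $n$, and the layers of both ends of every deleted edge.

For $i\le j$ and $S\subseteq Q$, let $g_{ij}(S)$ be the set of all $q$ such
that $(j,q)$ is reachable from $\{i\}\times S$ in $G$. Define $h_{ij}(S)$ in
the same way for $H$. After indexing $G$ by Lemma~\ref{lem:paths}, with marks
ignored, we can evaluate $g_{ij}$ in constant time.

\begin{lemma}\label{lem:unordered}
The graph $G$ can be indexed in linear time so that, given $H$, $Z$, and $S$,
the sets $h_{0z}(S)$ for all $z\in Z$ can be computed in time $O(|Z|)$.
\end{lemma}

\begin{proof}
The \emph{rank} of an interval $[i,j]$ of layers is the number of values of
$g_{ij}$. Since $g_{ik}=g_{jk}\circ g_{ij}$, enlarging an interval cannot
increase its rank.

To index an interval $[i,j]$ of rank $r$, cut it from left to right into
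\emph{pieces} $[i_0,i_1],\dots,[i_{m-1},i_m]$ with $i=i_0<\dots<i_m=j$, ending
each piece as soon as it has rank $r$ or reaches $j$. For each piece $[k,k']$
with $k<k'-1$, the interval $[k,k'-1]$ has rank greater than $r$, and we index
it recursively. Starting from $[0,n]$, this gives at most $2^s$ levels, each
computed in linear time. We say that $z$ \emph{belongs} to $[k,k']$ if
$k<z\le k'$. We link adjacent pieces of each interval, and we let each layer
point to the pieces to which it belongs.

We describe a recursive procedure whose input is an indexed interval $[i,j]$,
say of rank $r$, a set $S$, and the $t$ elements of $Z$ belonging to $[i,j]$.
Put $S_k=h_{ik}(S)$. The procedure returns $S_j$ and writes $S_z$ at each of
the given layers $z$, in time $O(t+1)$. Calling it on $[0,n]$ proves the lemma.

First distribute the given layers to their pieces. A \emph{cluster} is a
maximal sequence of consecutive pieces that each receive a layer. Following
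the links, we obtain an unordered list of the clusters in time $O(t+1)$. Given
a set of states at the left end of a cluster, we can \emph{cross} the cluster
in $H$. For each of its pieces $[k,k']$ in turn, we make a recursive call on
$[k,k'-1]$ if $k<k'-1$, follow the edges of $H$ at position $k'$, and write
the result at $k'$. By induction on the number of levels, this takes time
linear in the number of layers that the cluster received.

Let $f_k=g_{kj}(S_k)$. This is the set we would reach in layer $j$ if we
ignored all deletions after layer $k$. Hence
\[
f_i\supseteq f_{i+1}\supseteq\dots\supseteq f_j=S_j ,
\]
and this sequence changes only inside clusters.

The procedure works in rounds. It keeps a layer $e$ for which $S_e$ is known,
initially $e=i$. In a round it crosses every cluster $[k,k']$ with $k\ge e$,
using $g_{ek}(S_e)$ as a guess for $S_k$. The cluster is \emph{critical} if
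the resulting set $S'$ satisfies $g_{k'j}(S')\ne f_e$.

\medskip\noindent
\textit{Claim:} The guess for a cluster is correct if no critical cluster of
the same round lies to its left.

\smallskip\noindent
\textit{Proof:} We argue from left to right. For the first cluster of the
round, no edge between $e$ and $k$ is deleted, so the guess is correct. For a
later one, the preceding cluster was crossed correctly and is not critical.
Thus $f_k=f_e$, which says that $g_{kj}$ maps $S_k$ and the guess to the same
set. Let $[d,k]$ be the piece just before the cluster. It has no deleted edges
and $d\ge e$, so both $S_k$ and the guess are values of $g_{dk}$. It is not
the last piece, so it has rank $r$. Since
$[d,k]\subseteq[d,j]\subseteq[i,j]$, the interval $[d,j]$ has rank $r$ as
well. Therefore $g_{kj}$ is injective on the values of $g_{dk}$, and the guess
equals $S_k$.
\hfill$\lrcorner$

\medskip
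If no cluster is critical, then all written sets are correct, and we return
$f_e=f_j=S_j$. Otherwise one scan of the list finds the leftmost critical
cluster. All clusters up to and including this one have been crossed
correctly. We move $e$ to its right end and start a new round, which
overwrites the sets written beyond $e$. Each move makes $f_e$ strictly
smaller. So there are at most $s+1$ rounds, each taking time $O(t+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unordered}]
Index the run graph $G$ by Lemma~\ref{lem:paths}, and index both $G$ and its
reverse by Lemma~\ref{lem:unordered}. Given $T$, start with $H=G_T$, and let
$Z$ consist of $0$, $n$, and the layers $u-1$ and $u$ for all
$(u,\lambda)\in T$.

Let $W_z$ be the set of states $q$ such that $(z,q)$ lies on an accepting path
of $H$. We compute $W_z$ for all $z\in Z$ by applying
Lemma~\ref{lem:unordered} forwards from $q_0$ and backwards from the accepting
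states, and intersecting the results. If $W_0$ is empty, there is no
consistent tuple. Otherwise we fix the parameters one at a time.

For a parameter variable $y$, let $Q_y$ be the set of states that $\mathcal A$
can reach from $q_0$ on a string containing $y$. Accepted strings contain $y$
exactly once. Hence an accepting path with the mark $(y,v)$ is in $Q_y$
exactly in the layers $v,\dots,n$. By two scans of $Z$, find the least
$z\in Z$ with $W_z\cap Q_y\ne\emptyset$ and the greatest $z'\in Z$ below it.
Both exist, since layer $n$ meets the condition and layer $0$ does not.

Some path of $H$ leads from $\{z'\}\times W_{z'}$ to
$\{z\}\times(W_z\cap Q_y)$, and we find the marks of one in constant time. If
$z=z'+1$, we inspect the edges. Otherwise no edge between these layers is
deleted, and we use Lemma~\ref{lem:paths}. The path found extends to an
accepting path of $H$. It starts outside $Q_y$ and ends inside, so it has a
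mark $(y,v)$.

Choose $v$ as the value of $y$. Delete from $H$ all edges at position $v$ that
lack this mark, add $v-1$ and $v$ to $Z$, and recompute the sets $W_z$. The
graph $H$ still has an accepting path, and every such path now has the mark
$(y,v)$. After $\ell$ iterations, each taking time $O(|T|)$, the chosen tuple
is specified by an accepting path of $G_T$. By~\eqref{eq:paths} it is
consistent with $T$.
\end{proof}

\section{Conclusions}

Parameter learning for unary MSO formulas on strings is a path problem in a
layered graph, and an induction on the width of this graph solves it with
linear indexing time and linear learning time. The bounds do not depend on the
order in which the examples are given.

For ordered training sets our constants are polynomial in $\ell$ and the size
of the automaton, but the recursion of Section~\ref{sec:unordered} makes them
much larger. We leave open whether this can be avoided. It would also be
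interesting to know whether the longest path argument has a counterpart for
tree automata.

\end{document}
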